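# Randomized Additive Preconditioning: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix $A$ with at most $r$ small singular values is likely to become well conditioned when one adds to it a properly scaled product $UV^T$ of Gaussian matrices having $r$ columns each. This is the basic theorem of Pan, Qian and Zheng. Its earlier proofs settle a special square case and then extend it in stages: to larger $r$, to rectangular matrices, and to singular values that are small but nonzero. We treat all these cases together, using one matrix identity and the triangle inequality. The resulting bounds are explicit and require no gap between the singular values of $A$. The same argument improves the known tail estimate for the smallest singular value of $A+UV^T$.

## 1 Introduction

Additive preprocessing $A\Longrightarrow C=A+UV^T$ reduces various computations with an ill conditioned matrix $A$ to computations with a well conditioned matrix $C$. Pan, Qian and Zheng [PQZ12] apply it to linear systems, numerical ranks and singular spaces. Their analysis rests on [PQZ12, Theorem 1.1], which describes the conditioning of $C$ for Gaussian $U$ and $V$. We give a short proof of that theorem, together with its versions for exact rank and for rectangular matrices [PQZ12, Theorems 5.1 and 5.6].

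### 1.1 The basic theorem

For a real $m\times n$ matrix $C$, let $\sigma_j(C)$ be its $j$th largest singular value, $\|C\|=\sigma_1(C)$ its norm, and $C^+$ its Moore–Penrose inverse. Put $l=\min\{m,n\}$, $h=\max\{m,n\}$ and $\kappa(C)=\|C\|/\sigma_l(C)$, with $\kappa(C)=\infty$ if $C$ is rank deficient. We write $W\in\mathcal G_{0,\sigma}^{p\times q}$ if $W$ is a $p\times q$ matrix of independent Gaussian variables with mean $0$ and variance $\sigma^2>0$.

**Theorem 1.1.** *Let $A\in\mathbb R^{m\times n}$, $0<r<l$, $0<\rho<l$ and $\sigma_\rho(A)>0$. Let $U\in\mathcal G_{0,\sigma}^{m\times r}$ and $V\in\mathcal G_{0,\sigma}^{n\times r}$ be independent, and let $C=A+UV^T$. Fix $0<\delta<1/4$ and put*

$$
\mu=\frac{2.35\sqrt r}{\delta},\qquad \nu=2\sqrt h+\sqrt{2\ln(1/\delta)},\qquad \theta=\frac{\sigma^2\nu^2}{\|A\|}.
$$

*(i) With probability at least $1-2\delta$,*

$$
(1-\theta)\|A\|\le\|C\|\le(1+\theta)\|A\|. \tag{1.1}
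$$

*In particular, this gives $0.5\|A\|\le\|C\|\le1.5\|A\|$ if $\theta\le1/2$.*

*(ii) If $r<l-\rho$, then $\sigma_l(C)\le\sigma_{\rho+1}(A)$, and with probability at least $1-\delta$ we have $\kappa(C)\ge\delta\|A\|/\sigma_{\rho+1}(A)$.*

*(iii) If $r\ge l-\rho$, then $C$ has full rank with probability $1$.*

*(iv) If $r\ge l-\rho$, so that $\sigma_{l-r}(A)\ge\sigma_\rho(A)$, then with probability at least $1-4\delta$ both of the following bounds hold:*

$$
\|C^+\|\le\frac{\mu^2}{\sigma^2}+\frac{(1+\mu\nu)^2}{\sigma_{l-r}(A)}, \tag{1.2}
$$

$$
\kappa(C)\le(1+\theta)(1+\mu\nu)^2\left(\frac1\theta+\frac{\|A\|}{\sigma_{l-r}(A)}\right). \tag{1.3}
$$

To recover the wording of [PQZ12], let $\rho$ be the numerical rank of $A$, so that $\sigma_{\rho+1}(A)/\|A\|$ is small and $\sigma_\rho(A)/\|A\|$ is not. Part (ii) says that with too few columns $C$ is likely to be rank deficient or ill conditioned, at any scaling. Part (iv) says that with enough columns and moderate scaling $C$ is likely to be well conditioned.

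Specifically, fix $\delta$. For $\|A\|=1$ and $1/100\le\sigma\le100$, the range proposed in [PQZ12], bound (1.3) is $O(h^2r/\sigma_\rho(A))$. This is the order given by [PQZ12, Section 5.1] for square matrices of rank exactly $n-r$. For $\theta$ of order $1$ the bound is $O(hr\|A\|/\sigma_\rho(A))$.

**Remark 1.1** (scaling). We take $\sigma$ to be the standard deviation of the entries, as in Theorem 5.6 and the proofs of [PQZ12]; Theorem 1.1 there has $\sigma U,\sigma V$ in place of $U/\sigma,V/\sigma$. Our theorem holds for every $\sigma>0$, but it measures scaling by $\theta$ rather than by $\sigma/\|A\|$. The reason is that the sample thresholds for the latter ratio in [PQZ12] cannot hold uniformly.

- If $m=n$, $r=1$, $\|A\|=1$ and $\sigma=1/10$, then $\|UV^T\|$ concentrates near $n/100$. So the bound $\|C\|\le1.5$ is likely to fail for large $n$.
- If the sizes are fixed and $\sigma=\|A\|\to\infty$, then $\|C\|$ has order $\|A\|^2$, while $\sigma_l(C)\le\|A\|$ by (3.7) below. So $\kappa(C)$ is unbounded unless $A$ is normalized.

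### 1.2 The idea of the proof

Fix $V$. The matrix $A$ maps the null space of $V^T$ onto a subspace of codimension at least $r$. Project onto $r$ directions orthogonal to that subspace. Then $C$ turns into $GV^T$, where $G$ is an $r\times r$ Gaussian matrix plus a fixed shift. The shift may be large, but the standard bound on $\|G^{-1}\|$ does not depend on it.

Thus, if $C\mathbf x$ is small, then so is $V^T\mathbf x$, and hence so is $A\mathbf x$. Since $A\mathbf x$ is small, $\mathbf x$ lies near the $r$-dimensional trailing singular space of $A$. On that space $V^T$ acts as another $r\times r$ Gaussian matrix, and so $\mathbf x$ is small too.

### 1.3 Organization of the paper

Section 2 collects notation and standard facts. Sections 3.1–3.3 prove Theorem 1.1, and Section 3.4, which can be skipped, gives some extensions. Section 4 compares the proof with earlier ones. The Appendix proves the classical bound on the inverse of a shifted Gaussian matrix.

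## 2 Definitions and basic facts

Transposing $C$ exchanges the roles of $U$ and $V$ and preserves all hypotheses and claims of Theorem 1.1. From now on we therefore assume that $m\ge n$, so that $l=n$ and $h=m$.

### 2.1 Singular values and singular spaces

We write $\mathcal N(M)$ for the null space of $M$. If $\|\mathbf x\|\le K\|C\mathbf x\|$ for all $\mathbf x\in\mathbb R^n$, then $C$ has full rank and $\|C^+\|=1/\sigma_n(C)\le K$.

Let $\mathbf t_1,\dots,\mathbf t_n$ be orthonormal right singular vectors of $A$, so that

$$
\|A\mathbf x\|^2=\sum_{j=1}^n\sigma_j(A)^2(\mathbf t_j^T\mathbf x)^2. \tag{2.1}
$$

Put $T=(\mathbf t_{n-r+1}\mid\dots\mid\mathbf t_n)$. Given $\mathbf x$, let $\mathbf z=T^T\mathbf x$ and let $\mathbf y$ be the projection of $\mathbf x$ onto the span of $\mathbf t_1,\dots,\mathbf t_{n-r}$. Dropping the last $r$ terms of (2.1), we obtain

$$
\mathbf x=\mathbf y+T\mathbf z,\qquad \sigma_{n-r}(A)\,\|\mathbf y\|\le\|A\mathbf x\|. \tag{2.2}
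$$

### 2.2 Gaussian matrices

**Fact 2.1** (rotational invariance). *If $W\in\mathcal G_{0,\sigma}^{p\times r}$ and $P$ is a fixed $p\times r$ matrix with orthonormal columns, then $P^TW\in\mathcal G_{0,\sigma}^{r\times r}$.*

**Fact 2.2** [DS01, Theorem II.13]. *If $W\in\mathcal G_{0,\sigma}^{p\times q}$ and $t>0$, then*

$$
\Pr\{\|W\|>\sigma(\sqrt p+\sqrt q+t)\}\le e^{-t^2/2}.
$$

**Fact 2.3** [SST06, Theorem 3.3]; see the Appendix. *If $W\in\mathcal G_{0,\sigma}^{r\times r}$ and $B$ is any fixed $r\times r$ matrix, then $B+W$ is nonsingular with probability $1$, and for $t>0$,*

$$
\Pr\{\|(B+W)^{-1}\|\ge t/\sigma\}\le2.35\sqrt r/t.
$$

## 3 Randomized additive preconditioning

### 3.1 A deterministic bound

**Theorem 3.1.** *Let $A\in\mathbb R^{m\times n}$ and $V\in\mathbb R^{n\times r}$, where $m\ge n>r>0$. Assume that $\sigma_{n-r}(A)>0$ and that $H=V^TT$ is nonsingular. Then there are an $m\times r$ matrix $P$ with orthonormal columns and an $r\times r$ matrix $B$, both depending only on $A$ and $V$, with the following property. For every $U\in\mathbb R^{m\times r}$ such that $G=B+P^TU$ is nonsingular, the matrix $C=A+UV^T$ has full rank and*

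$$
\|C^+\|\le\alpha\beta+\frac{(1+\alpha\|U\|)(1+\beta\|V\|)}{\sigma_{n-r}(A)},\qquad \alpha=\|G^{-1}\|,\quad\beta=\|H^{-1}\|. \tag{3.1}
$$

*Proof.* Since $H$ is nonsingular, $V$ has rank $r$. Hence the subspace $A\,\mathcal N(V^T)$ of $\mathbb R^m$ has dimension at most $n-r\le m-r$. Let the columns of $P$ be $r$ orthonormal vectors orthogonal to it. Then $P^TA$ vanishes on $\mathcal N(V^T)$, so $P^TA=BV^T$ for some $B$. Therefore

$$
P^TC=GV^T. \tag{3.2}
$$

For every $\mathbf x\in\mathbb R^n$ we thus have $V^T\mathbf x=G^{-1}P^TC\mathbf x$ and $A\mathbf x=C\mathbf x-UV^T\mathbf x$, whence

$$
\|V^T\mathbf x\|\le\alpha\|C\mathbf x\|,\qquad \|A\mathbf x\|\le(1+\alpha\|U\|)\,\|C\mathbf x\|. \tag{3.3}
$$

Write $\mathbf x=\mathbf y+T\mathbf z$ as in (2.2). Then $H\mathbf z=V^T\mathbf x-V^T\mathbf y$, so $\|\mathbf z\|\le\beta\|V^T\mathbf x\|+\beta\|V\|\,\|\mathbf y\|$. By (2.2),

$$
\|\mathbf x\|\le\|\mathbf z\|+\|\mathbf y\|\le\beta\|V^T\mathbf x\|+\frac{1+\beta\|V\|}{\sigma_{n-r}(A)}\,\|A\mathbf x\|. \tag{3.4}
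$$

Substituting (3.3) into (3.4) proves the theorem. ∎

### 3.2 Proof of Theorem 1.1 (parts (i), (iii) and (iv))

By Fact 2.2, each of the bounds

$$
\|U\|\le\sigma\nu,\qquad\|V\|\le\sigma\nu \tag{3.5}
$$

fails with probability at most $\delta$. Together they give $\|C-A\|\le\theta\|A\|$, which proves part (i).

Now let $r\ge n-\rho$, so that $\sigma_{n-r}(A)\ge\sigma_\rho(A)>0$. By Fact 2.1 we have $H^T=T^TV\in\mathcal G_{0,\sigma}^{r\times r}$. In particular, $H$ is nonsingular with probability $1$.

Condition on a value of $V$ for which $H$ is nonsingular. This fixes the matrices $P$ and $B$ of Theorem 3.1 and leaves the distribution of $U$ unchanged. Hence $P^TU\in\mathcal G_{0,\sigma}^{r\times r}$, and Fact 2.3 applies to $G=B+P^TU$. So $G$ is nonsingular with probability $1$, and Theorem 3.1 gives part (iii).

Apply the tail bound of Fact 2.3 to $H$, and to $G$ conditionally on $V$. It shows that each of the bounds

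$$
\alpha\le\mu/\sigma,\qquad\beta\le\mu/\sigma \tag{3.6}
$$

fails with probability at most $\delta$. Thus (3.5) and (3.6) hold together with probability at least $1-4\delta$. In that event (3.1) implies (1.2), and (1.1) holds as well. Multiply these two upper bounds and use $\|A\|\mu^2/\sigma^2=(\mu\nu)^2/\theta$ to obtain (1.3). ∎

**Remark 3.1.** The matrices $P$ and $B$ can be chosen as measurable functions of $V$. Apply the Gram–Schmidt process to the columns of $(A(I_n-VV^+)\mid I_m)$, discarding zero vectors. Let $P$ consist of the last $r$ resulting vectors, and put $B=P^TAV(V^TV)^{-1}$.

### 3.3 Proof of Theorem 1.1 (part (ii))

The span of the $r+1$ vectors $\mathbf t_{n-r},\dots,\mathbf t_n$ contains a unit vector $\mathbf x$ with $V^T\mathbf x=\mathbf 0$. By (2.1),

$$
\sigma_n(C)\le\|C\mathbf x\|=\|A\mathbf x\|\le\sigma_{n-r}(A). \tag{3.7}
$$

For $r<n-\rho$ this is at most $\sigma_{\rho+1}(A)$. It remains to show that $\Pr\{\|C\|<\delta\|A\|\}\le\delta$.

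Put $\mathbf s=A\mathbf t_1/\|A\|$ and $\xi=\mathbf s^TUV^T\mathbf t_1/\|A\|$. Then $\|C\|\ge|\mathbf s^TC\mathbf t_1|=|1+\xi|\,\|A\|$. Given $V$, the variable $\xi$ is a centered Gaussian, almost surely of positive variance. Whatever that variance is, the density of $\xi$ at a point $y\ne0$ is at most $1/(|y|\sqrt{2\pi e})<1/(4|y|)$. On the interval $[-1-\delta,-1+\delta]$ the density is therefore below $1/2$, and so $\Pr\{|1+\xi|<\delta\}\le\delta$. ∎

### 3.4 Some extensions

Bound (1.2) grows like $\delta^{-2}$, up to a logarithm, because we estimated $\alpha$ and $\beta$ separately. Estimating their product gives a better tail.

**Corollary 3.1.** *Under the assumptions of part (iv) of Theorem 1.1, let $c=2.35\sqrt r$ and $t\ge1$. With probability at least $1-2\delta-(1+\ln t)/t$,*

$$
\|C^+\|\le t\left(\frac{c^2}{\sigma^2}+\frac{(1+c\nu)^2}{\sigma_{l-r}(A)}\right).
$$

*Proof.* Put $a=\max\{1,\sigma\alpha/c\}$ and $b=\max\{1,\sigma\beta/c\}$. By (3.1), the claimed bound holds whenever (3.5) holds and $ab\le t$. By Fact 2.3, both $\Pr\{a>y\mid V\}$ and $\Pr\{b>y\}$ are at most $\min\{1,1/y\}$ for $y>0$. Since $b$ is a function of $V$,

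$$
\Pr\{ab>t\}\le\mathbb E\min\{1,b/t\}=\int_0^1\Pr\{b>ty\}\,dy\le\int_0^1\min\Big\{1,\frac1{ty}\Big\}\,dy=\frac{1+\ln t}{t}.\qquad∎
$$

The next result gives the condition estimate of [PQZ12, Corollary 5.2].

**Corollary 3.2.** *Let $M$ be a fixed nonsingular $r\times r$ matrix with $\|M\|=1$. Then parts (iii) and (iv) of Theorem 1.1 hold for $C=A+UMV^T$, with the right-hand sides of (1.2) and (1.3) multiplied by $\kappa(M)$.*

*Proof.* Repeat Section 3.2, applying Theorem 3.1 to $VM^T$ in place of $V$. The matrices $P$ and $B$ still do not depend on $U$, and $\|VM^T\|\le\|V\|$. The matrix $H$ becomes $MH$, so $\beta$ grows by a factor of at most $\|M^{-1}\|=\kappa(M)\ge1$. ∎

**Remark 3.2.** If $A$ has rank exactly $n-r$, we can choose the columns of $P$ in $\mathcal N(A^T)$ and take $B=O$, regardless of $V$. Then Section 3.2 does not need $U$ and $V$ to be independent. In particular it covers $U=V$ for square $A$, as in [PQZ12, Remark 5.1].

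## 4 Related work, what is new, and open questions

Results of [PQZ12], [PZ17], [SGG15] and [SS21] are numbered as in their arXiv versions.

The proof in [PQZ12, Section 5] has four stages.

1. An explicit factorization of $C$ handles square matrices of rank exactly $n-r$.
2. A separate probabilistic analysis of the columns of $C^{-1}$, entry by entry, handles $r>n-\rho$.
3. Passing to submatrices handles rectangular inputs.
4. Truncation of the SVD and a perturbation bound handle numerical rank. This stage needs $\sigma_{\rho+1}(A)$ to lie below the lower bound on the smallest singular value obtained in the previous stages.

Pan and Zhao [PZ17, Section 5] analyze a square case both directly and through augmentation, and then also extend it to larger multipliers and to rectangular matrices.

For the first stage alone, short proofs by block inversion are due to Sifuentes, Gimbutas and Greengard [SGG15, Theorem 3] and to Shah and Silwal [SS21, Theorem 3.1]. In that case (3.1) is essentially their bound. Shah and Silwal treat additional columns by a second, longer argument adapted from [SST06]; see [SS21, Section 4]. They treat small nonzero singular values by Weyl's inequality, at an additive loss.

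Theorem 3.1 replaces all four stages by an argument about as long as those for the first stage alone. It uses neither a formula for $C^{-1}$ nor perturbation theory, and it places no condition on the $r$ smallest singular values of $A$.

The closest antecedent of our argument is the proof of [SGG15, Theorem 2]. There a basis of the left null space of a singular matrix $A$ is used to obtain estimates of the form (3.3); this is the case $B=O$ of Remark 3.2. Estimate (3.4) is of a type familiar for matrices with appended rows or columns; compare [PQZ12, Section 6.3] and [U26, Lemmas 4.5 and 4.6]. The step that appears to be new is to let $P$ depend on $V$ and to require only $P^TA=BV^T$. Such a matrix $P$ exists for every $A$, and the bound of Sankar, Spielman and Teng absorbs the shift $B$ at no cost.

Corollary 3.1 also sharpens the main estimate of [SS21]. Take $m=n$, $\sigma=1$, $\delta=e^{-n}$ and $0<\sigma_{n-r}(A)\le n$. For $0<\varepsilon\le1/2$ the corollary gives

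$$
\Pr\Big\{\sigma_n(C)\le\frac{\varepsilon\,\sigma_{n-r}(A)}{nr}\Big\}\le O\big(\varepsilon\ln(1/\varepsilon)\big)+2e^{-n}.
$$

Theorem 1.2 of [SS21] has $O(\sqrt\varepsilon)$ as its first term and assumes $\operatorname{rank}(A)=n-r\ge n/2$. The example in [SS21, Remark 3.6] showing that $\sqrt\varepsilon$ is necessary has $U=V$, whereas our factors are independent.

We have not tried to optimize the dimensional factor $hr$ in (1.3). Our proof also leaves open the case of Toeplitz or sparse $U$ and $V$, raised in [PQZ12]. Since Theorem 3.1 is deterministic, it reduces that question to bounding $\|U\|$, $\|V\|$ and the inverses of the two $r\times r$ matrices $G$ and $H$.

## Appendix: The inverse of a shifted Gaussian matrix

We prove Fact 2.3 by the argument of [SST06]. By scaling, assume that $\sigma=1$, and put $G=B+W$. The determinant of $G$ is a nonzero polynomial in the entries of $W$, so $G$ is nonsingular with probability $1$.

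We first show that for every fixed vector $\mathbf w\ne\mathbf 0$,

$$
\Pr\{\|G^{-1}\mathbf w\|\ge t\}\le\sqrt{2/\pi}\,\|\mathbf w\|/t. \tag{A.1}
$$

Multiplying $G$ on the left by a fixed orthogonal matrix changes its distribution only through the shift $B$. So we may assume that $\mathbf w$ is the first coordinate vector $\mathbf e_1$. The vector $G^{-1}\mathbf e_1$ is orthogonal to the last $r-1$ rows of $G$ and has inner product $1$ with the first row $\mathbf g^T$. Hence $1/\|G^{-1}\mathbf e_1\|=|\mathbf g^T\mathbf q|$, where $\mathbf q$ is a unit normal to the last $r-1$ rows. Given those rows, $\mathbf g^T\mathbf q$ is Gaussian with variance $1$, so its density is at most $1/\sqrt{2\pi}$. This proves (A.1).

Now let $\mathbf w$ be a standard Gaussian vector independent of $G$, so that $\mathbb E\|\mathbf w\|\le\sqrt r$. If $\mathbf v$ is a leading right singular vector of $G^{-1}$, then $\|G^{-1}\mathbf w\|\ge\|G^{-1}\|\,|\mathbf v^T\mathbf w|$. Given $G$, the variable $\mathbf v^T\mathbf w$ is standard Gaussian, and so $|\mathbf v^T\mathbf w|\ge3/4$ with probability greater than $0.453$. Averaging (A.1) over $\mathbf w$ yields

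$$
0.453\,\Pr\{\|G^{-1}\|\ge t\}\le\Pr\{\|G^{-1}\mathbf w\|\ge3t/4\}\le\frac43\sqrt{\frac2\pi}\,\frac{\sqrt r}{t}.
$$

Since $\frac43\sqrt{2/\pi}<0.453\cdot2.35$, Fact 2.3 follows. ∎

## References

[DS01] K. R. Davidson, S. J. Szarek, Local operator theory, random matrices and Banach spaces, in *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366, North-Holland, 2001.

[PQZ12] V. Y. Pan, G. Qian, A.-L. Zheng, Randomized matrix computations, arXiv:1210.7476, 2012.

[PZ17] V. Y. Pan, L. Zhao, New studies of randomized augmentation and additive preprocessing, *Linear Algebra and Its Applications*, 2017; arXiv:1412.5864.

[SGG15] J. Sifuentes, Z. Gimbutas, L. Greengard, Randomized methods for rank-deficient linear systems, *Electronic Transactions on Numerical Analysis* **44**, 177–188, 2015; arXiv:1401.3068.

[SS21] R. Shah, S. Silwal, Smoothed analysis of the condition number under low-rank perturbations, *APPROX/RANDOM 2021*, LIPIcs, Article 40; arXiv:2009.01986.

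[SST06] A. Sankar, D. A. Spielman, S.-H. Teng, Smoothed analysis of the condition numbers and growth factors of matrices, *SIAM Journal on Matrix Analysis and Applications* **28**, 446–476, 2006.

[U26] J. Urschel, On the growth factor of random matrices, arXiv:2610.06785, 2026.
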